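\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\Amap}{{\sf A}}
\newcommand{\Dmap}{{\sf D}}
\newcommand{\Ph}{\bs\Phi}
\newcommand{\op}{{\rm op}}
\newcommand{\scp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\ }

\title{Finding the edge of quantization:\\
matrix-by-matrix error rates in dithered compressive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dithered quantized compressive sensing, a sparse vector or low-rank matrix with $D$ degrees of freedom is observed through $m$ linear measurements rounded at resolution $\delta$. Up to logarithms, projected back projection (PBP) is known to have uniform error $(1+\delta)\sqrt{D/m}$ under the restricted isometry property (RIP), and the rate $\delta D/m$ is known for sub-Gaussian matrices. We determine the rate of an individual sensing matrix in terms of one number $R$, defined by a matroid on its rows. For every matrix, a random dither and consistent reconstruction give uniform error $\delta R$, up to a logarithm. Conversely, for a fine enough quantizer, no dither and no decoder can beat the order $\delta R$ on signals of four times the sparsity or rank. For incoherent matrices this converse holds, up to a logarithm, for all $\delta\leq1$. We also prove a matrix-dependent bound for iterated PBP under a constant RIP. Up to logarithms, it never exceeds $\delta\sqrt{D/m}$, and it is optimal for sparse sign, partial DCT and Pauli measurements, whose rates all differ.
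\end{abstract}

\section{Introduction}
\label{sec:intro}

Compressive sensing recovers a structured signal $\bs x\in\bb R^n$ from a few linear measurements $\Ph\bs x\in\bb R^m$. Its standard hypothesis on the sensing matrix $\Ph$ is the restricted isometry property (RIP), which many random constructions satisfy~\cite{FR}. A digital sensor must also round these measurements. We study the model
\begin{equation}\label{eq:model}
\bs y=\Amap(\bs x):=\cl Q(\Ph\bs x+\bs\xi),\qquad \cl Q(\cdot):=\delta\lfloor\cdot/\delta\rfloor,
\end{equation}
where $\delta>0$ is the resolution and $\bs\xi\in\bb R^m$ is the \emph{dither}. A \emph{random dither} has independent entries, uniform on $[0,\delta)$.

Xu, Schellekens and Jacques~\cite{XSJ} (see also~\cite{XJ}) showed that a random dither makes this model usable with any RIP matrix. Their decoder is the projected back projection (PBP). For the usual RIP constructions, it estimates all sparse vectors, or all low-rank matrices, in the unit ball $\bb B^n$ with error $(1+\delta)\sqrt{D/m}$ up to logarithms, where $D$ counts the degrees of freedom. They suggested that consistency with the observations might give a decay in $1/m$. We show that the best possible decay depends on the matrix, and we compute it.

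\myparagraph{Contributions:}
Let $\cl K_s$ be the set of $s$-sparse vectors, or of matrices of rank at most $s$. For $S\subset[m]$, let $\Ph_S$ consist of the rows indexed by $S$, and let $d(S)$ be the dimension of $\Ph_S\cl K_s$. Define
\begin{equation}\label{eq:R}
R:=\sup\big\{\|\bs u\|:\ \bs u\in\cl K_{2s},\ \ \|\Ph_S\bs u\|_1\leq d(S)\ \text{ for all }S\subset[m]\big\}.
\end{equation}
Let $\cl E_s(\bs\xi)$ be the infimum, over all decoders that know $\Ph$ and $\bs\xi$, of the worst $\ell_2$-error on $\cl K_s\cap\bb B^n$. Our main result is that, for \emph{every} matrix $\Ph$ with $R<\infty$,
\begin{align}
\cl E_s(\bs\xi)&\leq CL\,\delta R&&\text{with high probability, for a random dither},\label{eq:up}\\
\cl E_{4s}(\bs\xi)&\geq\min(\delta R/6,\,1/2)&&\text{for every dither, if }\delta\leq\delta_0.\label{eq:low}
\end{align}
Here $L$ is a single logarithm and $\delta_0>0$ depends on $\Ph$ and $\cl K_s$ (Thms.~\ref{thm:upper} and~\ref{thm:lower}). The threshold $\delta_0$ is explicit for matrices stored with finite precision. For incoherent matrices, \eqref{eq:low} holds up to a logarithm for all $\delta\leq1$. In this sense, no design of the dither does much better than a random draw.

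We also improve the efficient guarantee of~\cite{XSJ}. Under a RIP with a fixed constant, iterating PBP gives uniform error at most
$$
C\delta\,\min\big(LR^\sharp,\ \sqrt{LD/m}\big),
$$
where $R^\sharp$ is a dual counterpart of $R$ defined below. The second term replaces the factor $1+\delta$ of~\cite{XSJ} by $\delta$. The first can be as small as $D/m$ up to logarithms, and it matches the lower bound in all our examples. Unlike plain PBP, our decoders use the value of the dither.

\myparagraph{Prerequisites and Assumptions:}
The symbols $C,c>0$ denote universal constants that may change from line to line. In the \emph{sparse model}, $1\leq s\leq n$ and $D:=s$. In the \emph{low-rank model}, we identify $\bb R^n$ with $\bb R^{n_1\times n_2}$, assume $1\leq s\leq n_2\leq n_1$, and set $D:=s(n_1+n_2)$. The rows $\bs\phi_i$ of $\Ph$ are then matrices too, and $\|\cdot\|$ is the Frobenius norm. In both models $\cl K_s-\cl K_s=\cl K_{2s}$, and we write $\cl X:=\cl K_s\cap\bb B^n$. For a failure probability $0<\zeta<1$, put
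$$
L:=\log\big(2mn(1+M/\delta)/\zeta\big),\qquad M:=\max_i\|\bs\phi_i\|.
$$
By ``the RIP'' we always mean
\begin{equation}\label{eq:rip}
\big|\tfrac1m\|\Ph\bs u\|^2-\|\bs u\|^2\big|\leq\tfrac18\|\bs u\|^2,\qquad\forall\bs u\in\cl K_{4s}.
\end{equation}
It implies $M\leq\sqrt{2mn}$, and it is assumed only where stated.

We take the following expressions for the dimension as the definition of $d$:
$$
d(S):=\min(s,\rank\Ph_S)\quad\text{(sparse)},\qquad
d(S):=\max_{\bs U,\bs V}\dim\Ph_S\cl T_{\bs U,\bs V}\quad\text{(low-rank)}.
$$
Here $\cl T_{\bs U,\bs V}\subset\cl K_{2s}$ is the space of all $\bs A\bs V^\top+\bs U\bs B^\top$, with $\bs A,\bs U\in\bb R^{n_1\times s}$ and $\bs B,\bs V\in\bb R^{n_2\times s}$. In both cases $d$ is the rank function of a matroid on $[m]$. The first is a truncated linear matroid. The second is the linear matroid of the vectors $(\bs\phi_i\bs V,\bs\phi_i^\top\bs U)$ over the field of rational functions in the entries of $\bs U,\bs V$. Note that $d(S)\leq\min(|S|,D)$, and that $d(\{i\})=0$ only if $\bs\phi_i=\bs0$. A set $I$ is \emph{independent} if $d(I)=|I|$. The \emph{closure} of a set is its largest superset of the same rank, and a set equal to its closure is \emph{closed}.

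Let $\cl M:=\{\bs b\in\bb R^m:\|\bs b_S\|_1\leq d(S)\ \forall S\}$, so that the constraint in~\eqref{eq:R} reads $\Ph\bs u\in\cl M$. We use Edmonds' theorem~\cite{Edm}, which holds for any matroid. It states that $\bs b\in\cl M$ if and only if $|\bs b|$ is a convex combination of indicator vectors of independent sets, and that
\begin{equation}\label{eq:greedy}
\max_{\bs b\in\cl M}\scp{\bs g}{\bs b}=\max_{I\text{ independent}}\|\bs g_I\|_1=\int_0^\infty d(\{i:|g_i|>t\})\,{\rm d}t.
\end{equation}
Finally, set
$$
R^\sharp:=\tfrac1m\max\big\{\|\Ph_I\bs v\|_1:\ \bs v\in\cl K_{2s}\cap\bb B^n,\ I\text{ independent}\big\}.
$$
If $\bs u$ is admissible in~\eqref{eq:R}, then $\scp{\Ph\bs u}{\Ph\bs u}\leq mR^\sharp\|\bs u\|$ by~\eqref{eq:greedy}. This and the Cauchy--Schwarz inequality show that, under the RIP,
\begin{equation}\label{eq:compare}
\tfrac78R\leq R^\sharp\leq\sqrt{9D/(8m)}.
\end{equation}

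\myparagraph{Paper organization:}
Sec.~\ref{sec:dcs} gives a deterministic condition for the convergence of iterated PBP. Sec.~\ref{sec:upper} proves one concentration inequality that yields both this condition and~\eqref{eq:up}. Sec.~\ref{sec:lower} contains the lower bounds, and Sec.~\ref{sec:ex} evaluates the rates for concrete matrices.

\myparagraph{Related works:}
To our knowledge, \cite{XSJ,XJ} give the best published uniform rate for~\eqref{eq:model} with general RIP matrices. Faster rates have been obtained from independent sub-Gaussian rows. Jacques~\cite{J} proved a decay in $1/m$, up to logarithms, for consistent reconstruction with Gaussian matrices, and Jung \emph{et al.}~\cite{JMPS} analyzed a convex decoder. The closest algorithmic work is that of Chen and Yuan~\cite{CY}, who reach the rate $\delta D/m$ up to logarithms by projected gradient descent, and who also handle saturation. For partial circulant matrices, the one-bit guarantees of~\cite{DM} decay as $m^{-1/2}$. Our iteration is the quantized iterative hard thresholding of~\cite{JDV}, and Sec.~\ref{sec:dcs} is the ``approximate invertibility'' argument of~\cite{FJPY,MM,CY}. What we add is a proof of its hypothesis for a fixed matrix, using only the dither.

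The classical lower bounds count quantization cells~\cite{GVT,BJKS,CY}. They are of order $1/m$ and do not distinguish between matrices. The recent bounds of~\cite{CMY} concern approximately sparse signals and sub-Gaussian rows. Our converse needs a signal whose measurements all stay far from the thresholds. On a single subspace, this is a weighted form of a problem studied by Schoenberg~\cite{Sch} and by Henze and Malikiosis~\cite{HM}, which Alon, Buci\'c and Davies~\cite{ABD} recently solved for linear forms in general position. We claim no novelty for the single-subspace case. We need an extension in which some rows violate the rank condition, together with a way of selecting a sparse support. Our proofs use the flipping argument of Bang~\cite{Bang} and the log-determinant scaling of Barthe~\cite{Bar}.

\section{Iterated PBP reconstruction error in distorted CS}
\label{sec:dcs}

Consider observations $\bs y=\Dmap(\bs x)$ of $\bs x\in\cl X$ through an arbitrary map $\Dmap:\bb R^n\to\bb R^m$. \emph{Iterated PBP} back projects the current residual:
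\begin{equation}\label{eq:iter}
\bs z^0:=\bs0,\qquad\bs z^{t+1}:=\cl P_{\cl X}\big(\bs z^t+\tfrac1m\Ph^\top(\bs y-\Dmap(\bs z^t))\big).
\end{equation}
The nearest-point map $\cl P_{\cl X}$ keeps the $s$ largest entries or singular values, and rescales the result if its norm exceeds one. With a random dither we have $\Amap(\bs0)=\bs0$, so for $\Dmap=\Amap$ the first iterate is the PBP estimate up to this rescaling.

The limited projection distortion (LPD) property of~\cite{XSJ} controls $\Dmap(\bs x)-\Ph\bs x$. We control its increments
$$
\bs\Delta(\bs x,\bs z):=\Dmap(\bs x)-\Dmap(\bs z)-\Ph(\bs x-\bs z).
$$
We say that $\Dmap$ has the \emph{incremental LPD} with floor $\nu$ if
\begin{equation}\label{eq:ilpd}
\tfrac1m|\scp{\bs\Delta(\bs x,\bs z)}{\Ph\bs v}|\leq\tfrac18\|\bs x-\bs z\|+\nu,\qquad\forall\bs x,\bs z\in\cl X,\ \ \forall\bs v\in\cl K_{2s}\cap\bb B^n.
\end{equation}

\begin{Thm}[Iterated PBP error]\label{thm:det}
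Under~\eqref{eq:rip} and~\eqref{eq:ilpd}, we have $\|\bs z^t-\bs x\|\leq2^{-t}+4\nu$ for all $\bs x\in\cl X$ and $t\geq0$.
\end{Thm}
\begin{proof}
Put $\bs u=\bs x-\bs z^t$ and $\bs w=\bs z^{t+1}-\bs x$, both in $\cl K_{2s}$. Let $\bs a$ be the argument of $\cl P_{\cl X}$ in~\eqref{eq:iter}. Since $\|\bs z^{t+1}-\bs a\|\leq\|\bs x-\bs a\|$,
$$
\tfrac12\|\bs w\|^2\leq\scp{\bs w}{\bs a-\bs x}
=\big[\tfrac1m\scp{\Ph\bs w}{\Ph\bs u}-\scp{\bs w}{\bs u}\big]+\tfrac1m\scp{\Ph\bs w}{\bs\Delta(\bs x,\bs z^t)}.
$$
By the RIP and polarization, the bracket is at most $\frac18\|\bs w\|\|\bs u\|$. With~\eqref{eq:ilpd} we get $\|\bs w\|\leq\frac12\|\bs u\|+2\nu$, and the claim follows by induction.
\end{proof}

\section{Error Decay Analysis}
\label{sec:upper}

From now on $\Dmap=\Amap$. We first show that a union bound involving only the rows in $F$ costs $d(F)$ logarithms, even when $d(F)$ is much smaller than $D$.

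\begin{Lem}[Counting patterns]\label{lem:count}
Let $d(F)=\rho\geq1$ and let $\Gamma\subset\bb R$ be finite and nonempty. As $\bs v$ ranges over $\cl K_{2s}$, the array of signs of $(\Ph\bs v)_i-t$, for $i\in F$ and $t\in\Gamma$, takes at most $(100\,mn|\Gamma|)^{4\rho}$ values.
\end{Lem}
\begin{proof}
In the sparse model, either $\rho=s$ or $\rank\Ph_F=\rho$. In both cases, each $\bs x\in\cl K_s$ has the same image under $\Ph_F$ as some $\rho$-sparse vector.

In the low-rank model, write $\bs x=\bs U\bs V^\top$. The linear map $\bs A\mapsto\Ph_F(\bs A\bs V^\top)$ has rank at most $\rho$. We can thus replace $\bs U$ by a matrix with at most $\rho$ nonzero entries without changing $\Ph_F\bs x$. With this new $\bs U$ fixed, we do the same for $\bs V$. Each factor has at most $n$ entries.

Taking differences, $\Ph_F\cl K_{2s}$ is covered in both models by the images of at most $n^{4\rho}$ polynomial maps of degree at most two in $4\rho$ variables. By Warren's bound~\cite[Thm.~6.2.1]{Mat}, $N$ polynomials of degree at most two in $\ell\geq2$ variables have at most $(100N)^\ell$ sign patterns in $\{-,0,+\}^N$. We apply it with $N\leq m|\Gamma|$.
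\end{proof}

Let $\cl S$ be the family of all sets $\{i\in F:(\Ph\bs v)_i>1\}$ with $F$ closed and $\bs v\in\cl K_{2s}$. It does not depend on the dither.

\begin{Propn}[Distortion on subsets of rows]\label{prop:master}
For any matrix $\Ph$ and a random dither, with probability at least $1-\zeta$,
\begin{equation}\label{eq:master}
\Big|\sum_{i\in S}\Delta_i(\bs x,\bs z)\Big|\leq\tfrac19\|\Ph_S(\bs x-\bs z)\|_1+C\delta\min\big(|S|,\,L\,d(S)\big)
\end{equation}
for all $S\in\cl S$ and all $\bs x,\bs z\in\cl X$.
\end{Propn}
\begin{proof}
For $a,b\in\bb R$, the variable $\cl Q(a+\xi_i)-\cl Q(b+\xi_i)$ has mean $a-b$ and equals $\delta\lfloor(a-b)/\delta\rfloor$ or $\delta\lceil(a-b)/\delta\rceil$. It is therefore within $\delta$ of its mean, and its variance is at most $\delta|a-b|$. In particular $|\Delta_i|\leq\delta$, which gives the bound with $|S|$.

A nonempty $S\in\cl S$ contains a nonzero row, so $\rho:=d(S)\geq1$. In the definition of $S$ we may replace $F$ by the closure of $S$, which lies between $S$ and $F$. A closed set of rank $\rho$ is the closure of $\rho$ indices. By Lemma~\ref{lem:count} with $\Gamma=\{1\}$, the family $\cl S$ thus has at most $m^\rho(100mn)^{4\rho}$ members of rank $\rho$.

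Set $\eta=\delta/m$, $\bs a=\eta\lfloor\Ph_S\bs x/\eta\rfloor$ and $\bs b=\eta\lfloor\Ph_S\bs z/\eta\rfloor$. Applying Lemma~\ref{lem:count} to $S$ with $\Gamma=\eta\bb Z\cap[-M,M]$, we find at most $e^{C_1\rho L}$ possible triples $(S,\bs a,\bs b)$ with $d(S)=\rho$, where $C_1$ is universal. For each triple, put
$$
Y_i:=\cl Q(a_i+\eta+\xi_i)-\cl Q(b_i+\xi_i),\qquad i\in S.
$$
These variables are independent. By Bernstein's inequality, with probability at least $1-e^{-\tau}$,
$$
\sum_{i\in S}(Y_i-\bb EY_i)\leq\Big(2\tau\delta\sum_{i\in S}|\bb EY_i|\Big)^{1/2}+\tau\delta\leq\tfrac19\sum_{i\in S}|\bb EY_i|+6\tau\delta.
$$
Take $\tau=(C_1+1)\rho L$. The inequality then holds for all triples and all $\rho$, except with probability at most $\sum_{\rho\geq1}e^{-\rho L}\leq\zeta$.

Monotonicity of $\cl Q$ gives $\Amap(\bs x)_i-\Amap(\bs z)_i\leq Y_i$. Also $|\bb EY_i-(\Ph(\bs x-\bs z))_i|\leq2\eta$. Hence
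$$
\sum_{i\in S}\Delta_i(\bs x,\bs z)\leq\tfrac19\|\Ph_S(\bs x-\bs z)\|_1+6\tau\delta+3\delta.
$$
Exchanging $\bs x$ and $\bs z$ bounds the opposite sum.
\end{proof}

Both upper bounds follow from this inequality.

\begin{Thm}[Uniform error bounds]\label{thm:upper}
Let $\Ph\in\bb R^{m\times n}$ and $\delta>0$ be arbitrary. With probability at least $1-\zeta$ over a random dither, the following hold.
\begin{enumerate}
\item[(a)] All $\bs x,\bs z\in\cl X$ with $\Amap(\bs x)=\Amap(\bs z)$ satisfy $\|\bs x-\bs z\|\leq CL\delta R$. In particular, $\cl E_s(\bs\xi)\leq CL\delta R$.
\item[(b)] If $\Ph$ has the RIP, then for all $\bs x\in\cl X$ and $t\geq0$, iterated PBP satisfies
$$
\|\bs z^t-\bs x\|\leq2^{-t}+C\delta\min\big(LR^\sharp,\ \sqrt{LD/m}\big).
$$
\end{enumerate}
\end{Thm}
\begin{proof}
We work on the event of Prop.~\ref{prop:master} and write $\bs u=\bs x-\bs z$.

(a) Here $\bs\Delta=-\Ph\bs u$. Given $T\subset[m]$ with closure $F$, let $S^\pm=\{i\in F:\pm(\Ph\bs u)_i>0\}$. Both sets belong to $\cl S$, as one sees by taking $\bs v$ to be a large multiple of $\pm\bs u$. Then~\eqref{eq:master} gives $\frac89\|\Ph_{S^\pm}\bs u\|_1\leq C\delta L\,d(T)$. Thus $\|\Ph_T\bs u\|_1\leq3C\delta L\,d(T)$ for every $T$, and $\bs u/(3C\delta L)$ is admissible in~\eqref{eq:R}.

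(b) Let $\bs x,\bs z\in\cl X$ and $\bs v\in\cl K_{2s}\cap\bb B^n$, and put $\bs g=\Ph\bs v$. For $t>0$, the sets $S_t^\pm=\{i:\pm g_i>t\}$ belong to $\cl S$, and
$$
\scp{\bs\Delta}{\bs g}=\int_0^\infty\Big(\sum_{i\in S_t^+}\Delta_i-\sum_{i\in S_t^-}\Delta_i\Big)\,{\rm d}t.
$$
With $S_t=S_t^+\cup S_t^-$, integrating~\eqref{eq:master} yields
$$
|\scp{\bs\Delta}{\bs g}|\leq\tfrac19\scp{|\bs g|}{|\Ph\bs u|}+2C\delta\int_0^\infty\min\big(|S_t|,L\,d(S_t)\big)\,{\rm d}t.
$$
By the RIP, the first term is at most $\frac m8\|\bs u\|$. By~\eqref{eq:greedy}, the integral is at most $LmR^\sharp$. It is also at most the sum of the $\lceil LD\rceil$ largest $|g_i|$, hence at most $C\sqrt{LDm}$. So~\eqref{eq:ilpd} holds with $\nu=C\delta\min(LR^\sharp,\sqrt{LD/m})$, and Thm.~\ref{thm:det} applies.
\end{proof}

Some logarithm is necessary in (a). For $n=s=1$, $\delta\leq1$ and $\Ph=(1,\dots,1)^\top$, we have $R=1/m$, while the largest gap between the random thresholds has order $\delta\log(m)/m$.

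\section{Optimality Analysis}
\label{sec:lower}

The converse has two forms, one for all matrices at fine resolution and one for incoherent matrices at every $\delta\leq1$. For $\mu\geq1$, call $\Ph$ \emph{$\mu$-incoherent} if $\|\Ph\|_\op^2\leq\mu n$ and every row satisfies $\|\bs\phi_i\|^2\geq n/2$ and
$$
\|\bs\phi_i\|_\infty^2\leq\mu\quad\text{(sparse)},\qquad\|\bs\phi_i\|_\op^2\leq\mu n_2\quad\text{(low-rank)}.
$$
For such matrices we can use the simpler radius
$$
R^\circ:=\sup\{\|\bs u\|:\ \bs u\in\cl K_{2s},\ \|\Ph\bs u\|_\infty\leq1,\ \|\Ph\bs u\|_1\leq D\}\ \geq\ R.
$$
In the sparse model, $R^\circ=R$ whenever all sets of at most $s$ rows are linearly independent.

\begin{Thm}[Lower bounds for every dither]\label{thm:lower}\
\begin{enumerate}
\item[(a)] For every $\Ph$ with $R<\infty$, there is $\delta_0>0$ such that
$$
\cl E_{4s}(\bs\xi)\geq\min(\delta R/6,\,1/2),\qquad\forall\delta\leq\delta_0,\ \ \forall\bs\xi\in\bb R^m.
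$$
If $q\Ph$ has integer entries for some real $q>0$, one can take $\delta_0=1/(2q\sqrt s)$ in the sparse model and $\delta_0=1/(4qm^2n)$ in the low-rank model.
\item[(b)] If $\Ph$ is $\mu$-incoherent and $D\geq64\mu\log(8m)$, then
$$
\cl E_{4s}(\bs\xi)\geq\min\Big(\frac{c\,\delta R^\circ}{\mu\log(2mn)},\,\frac12\Big),\qquad\forall\delta\leq1,\ \ \forall\bs\xi\in\bb R^m.
$$
\end{enumerate}
\end{Thm}

We prove this by placing a prescribed difference $\bs u\neq\bs0$ inside one quantization cell. Put $\bs p=|\Ph\bs u|$ and $\bs\theta=\bs\xi/\delta$. Suppose that some $\bs x$ satisfies $\bs x+\bb R\bs u\subset\cl K_{4s}$, $\delta\|\bs x\|\leq1/2$, and
\begin{equation}\label{eq:margin}
\dist\big((\Ph\bs x)_i+\theta_i,\,\bb Z\big)>\kappa p_i\qquad\text{whenever }p_i>0.
\end{equation}
For $t=\min(\kappa\delta,1/(2\|\bs u\|))$, the signals $\delta\bs x\pm t\bs u$ lie in $\cl K_{4s}\cap\bb B^n$ and have the same observations. Therefore
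\begin{equation}\label{eq:twopoint}
\cl E_{4s}(\bs\xi)\geq\min(\kappa\delta\|\bs u\|,\,1/2).
\end{equation}

The next two lemmas produce such margins in a linear space. Fix $\bs a_1,\dots,\bs a_m\in\bb R^N$ and $\bs\theta\in\bb R^m$. Write $\gamma_i(\bs x):=\dist(\scp{\bs a_i}{\bs x}+\theta_i,\bb Z)$, $\|\bs x\|_{\bs H}^2:=\bs x^\top\bs H\bs x$ and $p(S):=\sum_{i\in S}p_i$.

\begin{Lem}[Closest cell center]\label{lem:center}
Let $w_i\geq0$, $\bs H\succ0$ and $\bs G:=\bs H+\sum_iw_i\bs a_i\bs a_i^\top$. For $\bs v\in\bb R^N$, let $\bs x(\bs v)$ minimize
$$
\|\bs x-\bs v\|_{\bs H}^2+\sum_iw_i\big(\tfrac12-\gamma_i(\bs x)\big)^2.
$$
Then, for all $\bs v,\bs v'$ and $i$:
\begin{enumerate}
\item[(i)] $\|\bs x(\bs v)-\bs v\|_{\bs H}^2\leq\frac14\sum_jw_j$;
\item[(ii)] $\gamma_i(\bs x(\bs v))\geq\frac12w_i\,\bs a_i^\top\bs G^{-1}\bs a_i$;
\item[(iii)] $\scp{\bs x(\bs v')-\bs x(\bs v)}{\bs g}\geq\bs g^\top\bs G^{-1}\bs g$, where $\bs g:=\bs H(\bs v'-\bs v)$.
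\end{enumerate}
\end{Lem}
\begin{proof}
The objective is continuous and coercive, so it attains its minimum $\Lambda(\bs v)$. Comparing with the point $\bs v$ gives (i). The objective is also the minimum, over $\bs k\in(\bb Z+\frac12)^m$, of the quadratics
$$
f_{\bs k,\bs v}(\bs x):=\|\bs x-\bs v\|_{\bs H}^2+\sum_iw_i(\scp{\bs a_i}{\bs x}+\theta_i-k_i)^2.
$$
Let $\bs x=\bs x(\bs v)$, and let $k_i$ be a half-integer nearest to $\scp{\bs a_i}{\bs x}+\theta_i$. Then $\bs x$ minimizes $f_{\bs k,\bs v}$, so $f_{\bs k,\bs v}(\bs x+\bs h)=\Lambda(\bs v)+\|\bs h\|_{\bs G}^2$ for all $\bs h$.

Write $\scp{\bs a_i}{\bs x}+\theta_i-k_i=\sigma(\frac12-\gamma_i(\bs x))$ with $\sigma=\pm1$. Replacing $k_i$ by $k_i+\sigma$ cannot produce a value below $\Lambda(\bs v)$. Hence
$$
0\leq\|\bs h\|_{\bs G}^2-2\sigma w_i\scp{\bs a_i}{\bs h}+2w_i\gamma_i(\bs x),\qquad\forall\bs h.
$$
The choice $\bs h=\sigma w_i\bs G^{-1}\bs a_i$ proves (ii), which is trivial when $w_i=0$.

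Evaluating $f_{\bs k,\bs v'}$ at $\bs x+\bs G^{-1}\bs g$ gives
$$
\Lambda(\bs v')\leq\Lambda(\bs v)-\bs g^\top\bs G^{-1}\bs g-2\scp{\bs x(\bs v)}{\bs g}+\|\bs v'\|_{\bs H}^2-\|\bs v\|_{\bs H}^2.
$$
Adding the same inequality with $\bs v$ and $\bs v'$ exchanged proves (iii).
\end{proof}

We make $\bs x(\cdot)$ measurable by selecting the first optimal $\bs k$ in a fixed enumeration. Property (iii) will control the rows that receive no weight.

\begin{Lem}[Margins with few exceptions]\label{lem:margins}
Let $\bs p\in\bb R_+^m$, with $p_i=0$ whenever $\bs a_i=\bs0$. Let $Z\subset[m]$ satisfy $p(S)\leq\rank(\bs a_i)_{i\in S}$ for all $S\subset Z$. Call $i$ \emph{bad} at $\bs x$ if $\gamma_i(\bs x)<p_i/5$. Then there is a point at which no index of $Z$ is bad and at most $p([m])$ indices are bad.
\end{Lem}
\begin{proof}
Indices with $p_i=0$ are never bad, so we discard them. On $\bb R^Z$, consider
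$$
\psi(\bs t):=\log\det\Big(\bs I+\sum_{i\in Z}e^{t_i}\bs a_i\bs a_i^\top\Big)-\sum_{i\in Z}p_it_i.
$$
By the Cauchy--Binet formula, the determinant equals $\sum_Ic_I\exp(\sum_{i\in I}t_i)$ with all $c_I>0$, where $I$ runs over the subsets of $Z$ indexing linearly independent vectors. By Edmonds' theorem, $\bs p_Z$ is a convex combination of the indicators of these sets. Hence $\psi\geq\min_I\log c_I$.

Since $\psi$ is smooth and bounded below, its gradient takes arbitrarily small values. Indeed, it has norm at most $\epsilon$ at a minimizer of $\psi+\epsilon(1+\|\bs t\|^2)^{1/2}$. We thus find weights $w_i=e^{t_i}$ with
$$
w_i\,\bs a_i^\top\bs H^{-1}\bs a_i\geq\tfrac45p_i\quad(i\in Z),\qquad\bs H:=\bs I+\sum_{i\in Z}w_i\bs a_i\bs a_i^\top.
$$
Apply Lemma~\ref{lem:center} with this $\bs H$ and with $w_i=0$ outside $Z$. As $\bs G\preceq2\bs H$, property (ii) shows that no index of $Z$ is bad at $\bs x(\bs v)$, whatever $\bs v$ is.

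For $j\notin Z$, put $\bs b_j=\bs H^{-1}\bs a_j/(\bs a_j^\top\bs H^{-1}\bs a_j)$ and $\varphi(t)=\scp{\bs a_j}{\bs x(\bs v+t\bs b_j)}+\theta_j$. Property (iii) and $\bs G\preceq2\bs H$ give
$$
\varphi(t')-\varphi(t)\geq(t'-t)/2,\qquad t'>t.
$$
Since $\scp{\bs a_j}{\bs b_j}=1$, property (i) shows that $\varphi([0,T])$ lies in an interval of length $T+O(1)$, uniformly in $\bs v$ and $T$. The bad values of $\varphi$ form intervals of length $2p_j/5$ centered at the integers. At most $T+O(1)$ of them are met, and each has a preimage of diameter at most $4p_j/5$. For large $T$, the index $j$ is therefore bad for at most a fraction $p_j$ of the $t\in[0,T]$.

Now take $\bs v=\sum_{j\notin Z}t_j\bs b_j$, with independent $t_j$ uniform on $[0,T]$. Conditioning on all variables but $t_j$ shows that $j$ is bad with probability at most $p_j$. The expected number of bad indices is at most $p([m])$, and some realization does as well.
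\end{proof}

We now pass to the signal models. In the sparse model, there need not be a small support on which the rank condition holds for all rows, so the support has to depend on the dither.

\begin{Propn}[A structured signal with large margins]\label{prop:signal}
Let $\bs u\in\cl K_{2s}$ satisfy $\Ph\bs u\in\cl M$, and put $\bs p=|\Ph\bs u|$. For every $\bs\theta\in\bb R^m$, there is $\bs x$ with $\bs x+\bb R\bs u\subset\cl K_{4s}$ and
$$
\dist\big((\Ph\bs x)_i+\theta_i,\,\bb Z\big)\geq p_i/5,\qquad\forall i\in[m].
$$
If $q\Ph$ has integer entries, we can require $\|\bs x\|\leq q\sqrt s$ in the sparse model and $\|\bs x\|\leq2qm^2n$ in the low-rank model.
\end{Propn}
\begin{proof}
\emph{Low-rank model.} By the theorems of Edmonds and Carath\'eodory, $\bs p$ is a convex combination of the indicators of at most $m+1$ independent sets. For each of them, the matrix with rows $\bs a_i=(\bs\phi_i\bs V,\bs\phi_i^\top\bs U)$ has a maximal minor that is a nonzero polynomial in $(\bs U,\bs V)$ of degree at most $m$. The product of these minors has degree at most $m(m+1)$. It is thus nonzero at some $(\bs U,\bs V)$ with entries in $\{0,\dots,m(m+1)\}$.

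For this choice, $p(S)\leq\rank(\bs a_i)_{i\in S}$ for every $S$. Lemma~\ref{lem:margins} with $Z=[m]$ gives a pair $(\bs A,\bs B)$ such that $\bs x=\bs A\bs V^\top+\bs U\bs B^\top\in\cl K_{2s}$ has the required margins. If $q\Ph$ is integer, reduce the entries of $\bs A,\bs B$ modulo $q$ to $[-q/2,q/2]$. The margins are unchanged, and $\|\bs x\|\leq qs\,m(m+1)\sqrt n\leq2qm^2n$.

\emph{Sparse model: choice of columns.} Let $r_J(S)$ be the rank of the submatrix of $\Ph$ with rows $S$ and columns $J$. Define
$$
h(J):=\min_{S\subset[m]}\big[r_J(S)+p(S^c)\big],\qquad\text{so that}\quad0\leq h(J)\leq p([m])\leq s.
$$
Start with $J=\supp\bs u$, and add one column at a time as long as some column raises $h$ by at least one. This stops with $|J|\leq3s$.

For each $j\in[n]$, put $J_j=J\cup\{j\}$ and let $S_j$ attain the minimum in $h(J_j)$. Then
$$
r_{J_j}(S_j)+p(S_j^c)<h(J)+1\leq r_J(S_j)+p(S_j^c)+1.
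$$
Ranks are integers, so $r_{J_j}(S_j)=r_J(S_j)$. Thus, on the rows $S_j$, column $j$ lies in the span of the columns in $J$. On $Z:=\bigcap_jS_j$ this holds for every column. Consequently $r_J(S)=\rank\Ph_S\geq p(S)$ for all $S\subset Z$.

Apply Lemma~\ref{lem:margins} to the rows of $\Ph$ restricted to $J$. A row that vanishes on $J$ has $p_i=0$, because $J\supset\supp\bs u$. We obtain $\bs x$ supported on $J$ with at most $s$ bad rows, all outside $Z$.

\emph{Sparse model: repair of the bad rows.} If $i$ is bad, choose $j$ with $i\notin S_j$. Let $\cl V_j$ be the space of vectors supported on $J_j$ and annihilated by $\Ph_{S_j}$. For $T\subset S_j^c$, the rows in $T$, viewed as linear forms on $\cl V_j$, have rank
$$
r_{J_j}(S_j\cup T)-r_{J_j}(S_j)\geq p(T),
$$
by the minimality of $S_j$. Lemma~\ref{lem:margins} therefore applies on $\cl V_j$ to all the rows in $S_j^c$, with no exceptions and with shifts $\bs\theta+\Ph\bs x$. It gives a vector of $\cl V_j$ whose addition to $\bs x$ leaves no bad row in $S_j^c$ and changes no measurement in $S_j$.

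This step strictly shrinks the set of bad rows and uses at most one new column. After at most $s$ steps no row is bad, and $|\supp\bs x\cup\supp\bs u|\leq4s$. If $q\Ph$ is integer, reducing the entries of $\bs x$ modulo $q$ gives $\|\bs x\|\leq\frac q2\sqrt{4s}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
(a) The admissible set in~\eqref{eq:R} is compact, so some $\bs u$ attains $R$. Prop.~\ref{prop:signal} gives~\eqref{eq:margin} with $\kappa=1/6$. For fixed $\bs x$, this is an open condition on $\bs\theta\in\bb R^m/\bb Z^m$. By compactness, finitely many points $\bs x$ serve all $\bs\theta$. Choose $\delta_0$ so that $\delta_0\|\bs x\|\leq1/2$ for each of them, and apply~\eqref{eq:twopoint}. The explicit values of $\delta_0$ follow from the norm bounds in the proposition.

(b) Let $\bs u\neq\bs0$ be admissible for $R^\circ$, and put $\bs p=|\Ph\bs u|$ and $\bs P={\rm diag}(\bs p)$. Thus $p_i\leq1$ and $p([m])\leq D$. We claim that there is a linear map $\bs E$, with range in $\cl K_{2s}$ and $\|\bs E\|_\op\leq8$, for which $\bs a_i:=\bs E^\top\bs\phi_i$ and $\bs B:=\bs P^{1/2}\Ph\bs E$ satisfy
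\begin{equation}\label{eq:E}
\min_i\|\bs a_i\|^2\geq D/8,\qquad\|\bs B\|_\op^2\leq C\mu D\log(2mn).
\end{equation}

In the sparse model, let $\bs E$ keep each coordinate independently with probability $s/n$. With probability at least $1/2$, it keeps at most $2s$ of them. Each $\|\bs a_i\|^2$ is a sum of independent terms in $[0,\mu]$ and has mean at least $D/2$. By Chernoff's inequality, it is below $D/8$ with probability at most $e^{-D/(64\mu)}$. The matrix $\bs B\bs B^\top$ is a sum of independent positive semidefinite matrices of norm at most $\mu D$, and its mean $\frac sn\bs P^{1/2}\Ph\Ph^\top\bs P^{1/2}$ has norm at most $\mu D$. The matrix Chernoff inequality~\cite[Thm.~5.1.1]{Tro} gives $\bb E\|\bs B\|_\op^2\leq\mu D(2+\log m)$.

In the low-rank model, let $\bs E(\bs A)=\bs A\bs V^\top$, where $\bs V\in\bb R^{n_2\times s}$ has independent $\cl N(0,1/n_2)$ entries. Since $\bb E\|\bs V\|_\op\leq2$, we have $\|\bs E\|_\op\leq8$ with probability at least $3/4$. Each $\|\bs a_i\|^2=\|\bs\phi_i\bs V\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $\mu$ and total weight at least $D/4$. By~\cite[Lemma~1]{LM}, it is below $D/8$ with probability at most $e^{-D/(64\mu)}$. The centered Gaussian matrix $\bs B$ satisfies
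$$
\bb E\bs B\bs B^\top=\tfrac s{n_2}\bs P^{1/2}\Ph\Ph^\top\bs P^{1/2},\qquad
\bb E\bs B^\top\bs B=\bs I_s\otimes\tfrac1{n_2}\sum_ip_i\bs\phi_i\bs\phi_i^\top.
$$
Both have norm at most $\mu D$, so $\bb E\|\bs B\|_\op\leq\sqrt{2\mu D\log(m+n)}$ by~\cite[Thm.~4.1.1]{Tro}.

In both models, a union bound and Markov's inequality show that each part of~\eqref{eq:E} fails with probability at most $1/8$. This proves the claim.

Apply Lemma~\ref{lem:center} with $\bs H=\bs I$, $\bs v=\bs0$ and $w_i=p_i/(64D)$. By (i), the signal $\bs E\bs x(\bs0)\in\cl K_{2s}$ has norm at most $1/2$. Moreover, $\bs G=\bs I+\bs B^\top\bs B/(64D)$ has norm at most $C\mu\log(2mn)$. By (ii), this signal satisfies~\eqref{eq:margin} with $\kappa=c/(\mu\log(2mn))$. We apply~\eqref{eq:twopoint} and take the supremum over $\bs u$.
\end{proof}

\section{Worked examples}
\label{sec:ex}

In the first three examples, iterated PBP is optimal up to logarithms among all decoders and all dithers, whenever the RIP holds. The rates grow polynomially with $s$, so passing from $s$ to $4s$ only changes constants.

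\myparagraph{A.~Sparse sign matrices:}
In the sparse model, let the entries of $\Ph$ be independent, equal to $\pm\alpha^{-1/2}$ with probability $\alpha/2$ each and to zero otherwise. Assume $0<\alpha\leq1$, $m\leq n/2$ and $\alpha m\geq Cs\log n$. The following three facts hold with high probability.

First, the RIP holds. For a unit vector $\bs v$, conditioning on the zero pattern gives $\bb E\scp{\bs\phi_i}{\bs v}^{2j}\leq(2j-1)!!\,\alpha^{1-j}$. Bernstein's inequality and the usual net argument~\cite[Ch.~9]{FR} then apply.

Second, the rows are linearly independent, so $R=R^\circ$. Indeed, a vector in a fixed subspace of dimension less than $m$ is determined by a fixed set of $m$ coordinates. A row thus falls in that subspace with probability at most $(1-\alpha/2)^{n-m}$.

Third, by Hoeffding's inequality and a union bound over nets, all $s\times2s$ submatrices have norm at most $C\sqrt{s\log(n)/\alpha}$. This bounds $R^\sharp$.

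The first basis vector $\bs e_1$ has $\|\Ph\bs e_1\|_\infty\leq\alpha^{-1/2}$ and $\|\Ph\bs e_1\|_1=\sqrt\alpha\,\|\Ph\bs e_1\|^2\leq\frac98m\sqrt\alpha$. Hence
$$
\frac{8s}{9m\sqrt\alpha}\leq R\leq\tfrac87R^\sharp\leq\frac{Cs\sqrt{\log n}}{m\sqrt\alpha}.
$$
The optimal rate is $\delta s/(m\sqrt\alpha)$ for $\delta\leq1/(2\sqrt{\alpha s})$. As $\alpha$ decreases, it moves from the rate $\delta s/m$ of~\cite{CY} to $\delta\sqrt{s/m}$.

\myparagraph{B.~Partial DCT matrices:}
In the sparse model with $s\leq\min(m,n/2)$, take \emph{any} $m$ distinct rows of the orthonormal DCT, scaled by $\sqrt n$. Their entries are $c_i\cos(\omega_i(j+\frac12))$ with $c_i\leq\sqrt2$. The matrix is $2$-incoherent, and $R^\sharp\leq2s^{3/2}/m$.

Put $\ell=\min(s,\lfloor m/s\rfloor)$, and let $\bs\tau$ be the convolution of the indicator of $\{0,\dots,\ell-1\}$ with itself. It is $2s$-sparse and $\|\bs\tau\|^2\geq\ell^3/2$. The modulus $F$ of its Fourier transform has maximum $\ell^2$ and mean $\ell$. For $u_j=\tau_j\cos(\omega j+\beta)$, we have
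$$
|(\Ph\bs u)_i|\leq F(\omega+\omega_i)+F(\omega-\omega_i).
$$
Thus $\|\Ph\bs u\|_\infty\leq2\ell^2$, and averaging gives an $\omega$ with $\|\Ph\bs u\|_1\leq2m\ell$ for all $\beta$. One of $\beta\in\{0,\pi/2\}$ gives $\|\bs u\|^2\geq\ell^3/4$. It follows that $R^\circ\geq s\sqrt\ell/(4m)$. For $\delta\leq1$ and $s\geq128\log(8m)$, the optimal rate is therefore
$$
\delta\min\big(\sqrt{s/m},\ s^{3/2}/m\big).
$$

\myparagraph{C.~Pauli measurements of low-rank matrices:}
Let $n_1=n_2=N$ and $D\leq m\leq N^2$. Let the rows be $\sqrt N$ times mutually orthogonal signed permutation matrices. This covers any set of distinct Pauli operators in real form, whose random selections are a standard RIP construction~\cite{Liu}. Such a $\Ph$ is $1$-incoherent.

Each $\bs\phi_i$ has one nonzero entry in its first column. For $\ell=\lfloor DN/m\rfloor\in[1,N]$, the $\ell$ least used positions of this column are used by at most $m\ell/N\leq D$ rows in total. Let $\bs u$ be the rank-one matrix equal to $N^{-1/2}$ at these positions and to zero elsewhere. Then $\|\Ph\bs u\|_\infty\leq1$ and $\|\Ph\bs u\|_1\leq D$, so $R^\circ\geq\sqrt{\ell/N}\geq\sqrt{D/(2m)}$.

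For $\delta\leq1$ and $N$ large, the optimal rate is thus $\delta\sqrt{D/m}$ over the whole range of $m$. For these matrices, the uniform $1/m$ decay suggested in~\cite{XSJ} is impossible.

\myparagraph{D.~Impact of dependent rows:}
Stacking $\ell$ copies of a matrix preserves the RIP. It divides both $R$ and $R^\sharp$ by $\ell$, since the copies of a row have rank at most one together. By~\eqref{eq:compare}, repeating any RIP matrix with $m_0$ rows, with fresh dither entries, gives the rate $\delta\sqrt{Dm_0}/m$. In the worst case, repeating a few Pauli measurements is therefore better than acquiring distinct ones.

\section{Conclusion}

The uniform error of dithered scalar quantization is governed, for each sensing matrix, by the radius $R$ in~\eqref{eq:R}. A random dither attains the order $\delta R$ up to a logarithm. Under the conditions of Thm.~\ref{thm:lower}, no dither does better on signals of four times the complexity. Under a constant RIP, iterating PBP replaces the rate $(1+\delta)\sqrt{D/m}$ by $\delta R^\sharp$, up to a logarithm.

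Two questions remain open. First, we do not claim that a consistent signal can always be found in polynomial time, and our efficient bound is optimal only when $R^\sharp$ is comparable to $R$. Second, for real matrices that are neither incoherent nor of finite precision, our $\delta_0$ is not explicit, so the term $\log(1/\delta)$ in $L$ may be large. Covering these matrices at coarse resolution would require a quantitative substitute for the rank function $d$.

\footnotesize
\begin{thebibliography}{99}

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{XSJ} C.~Xu, V.~Schellekens, and L.~Jacques, ``Taking the edge off quantization: projected back projection in dithered compressive sensing,'' arXiv:1805.04348, 2018.

\bibitem{XJ} C.~Xu and L.~Jacques, ``Quantized compressive sensing with RIP matrices: the benefit of dithering,'' \emph{Information and Inference}, vol.~9, 2020.

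\bibitem{Edm} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical Programming}, vol.~1, 1971.

\bibitem{J} L.~Jacques, ``Error decay of (almost) consistent signal estimations from quantized Gaussian random projections,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{JMPS} H.~C. Jung, J.~Maly, L.~Palzer, and A.~Stollenwerk, ``Quantized compressed sensing by rectified linear units,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{CY} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951, 2024.

\bibitem{DM} S.~Dirksen and S.~Mendelson, ``Robust one-bit compressed sensing with partial circulant matrices,'' \emph{Ann. Appl. Probab.}, vol.~33, 2023.

\bibitem{JDV} L.~Jacques, K.~Degraux, and C.~De Vleeschouwer, ``Quantized iterative hard thresholding: bridging 1-bit and high-resolution quantized compressed sensing,'' arXiv:1305.1786, 2013.

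\bibitem{FJPY} M.~P. Friedlander, H.~Jeong, Y.~Plan, and \"O.~Y{\i}lmaz, ``NBIHT: an efficient algorithm for 1-bit compressed sensing with optimal error decay rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{MM} N.~Matsumoto and A.~Mazumdar, ``Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing,'' \emph{J. ACM}, vol.~71, 2024.

\bibitem{GVT} V.~K. Goyal, M.~Vetterli, and N.~T. Thao, ``Quantized overcomplete expansions in $\bb R^N$: analysis, synthesis, and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{BJKS} P.~T. Boufounos, L.~Jacques, F.~Krahmer, and R.~Saab, ``Quantization and compressive sensing,'' arXiv:1405.1194, 2014.

\bibitem{CMY} J.~Chen, A.~Mazumdar, and M.~Yuan, ``Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals,'' arXiv:2607.06750, 2026.

\bibitem{Sch} I.~J. Schoenberg, ``Extremum problems for the motions of a billiard ball III: the multi-dimensional case of K\"onig and Sz\"ucs,'' Mathematics Research Center report, University of Wisconsin--Madison, 1978.

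\bibitem{HM} M.~Henze and R.-D. Malikiosis, ``On the covering radius of lattice zonotopes and its relation to view-obstructions and the lonely runner conjecture,'' arXiv:1609.01939, 2016.

\bibitem{ABD} N.~Alon, M.~Buci\'c, and J.~Davies, ``Hadwiger--Nelson problem for typical norms,'' arXiv:2609.36220, 2026.

\bibitem{Bang} T.~Bang, ``A solution of the `plank problem','' \emph{Proc. Amer. Math. Soc.}, vol.~2, 1951.

\bibitem{Bar} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.

\bibitem{Mat} J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{Tro} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.

\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.

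\bibitem{Liu} Y.-K. Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

\end{thebibliography}
\end{document}
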